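# PLUMB: An Optimal Algorithm for Measuring the Skewness of Single Linkage Dendrograms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of computing the height, and hence the skewness, of a single-linkage dendrogram from its minimum spanning tree (MST). The known method is to construct the dendrogram. For $n$ edges and height $h$, construction takes $\Theta(n\log h)$ comparisons in the worst case.

We show that the height alone has complexity $\Theta(n\log\log h)$. Our algorithm, PLUMB, assigns the edges to dendrogram chains and finds the longest root-to-leaf path without sorting those chains. The matching lower bound holds for randomized comparison algorithms and for algebraic computation trees, even on planar Euclidean MSTs of degree three.

We also approximate the height to relative error $\varepsilon$ in $O(n\log\log(1/\varepsilon))$ work, which is optimal for deterministic comparison algorithms. Any fixed accuracy therefore takes linear work. Both algorithms are deterministic and have polylogarithmic depth.

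## 1 Introduction

The height of a dendrogram governs the cost of many computations on it, including top-down construction and walks from a data point to the root. Sao, Prokopenko and Lebrun-Grandié [1] call the ratio of the height to $\log_2 n$ the *skewness*. They report values from 43 to $6\cdot10^5$, and they design their algorithm PANDORA to be insensitive to it. Dhulipala et al. [2] later showed that the height determines the worst-case cost of construction, which is $\Theta(n\log h)$.

In this work, we ask how hard it is to *measure* the skewness. The lower bounds in [1, 2] read a sorted list off the dendrogram, so they say nothing about a single number. Some single numbers are nevertheless just as hard: we will see that the sum of the leaf depths requires $\Omega(n\log n)$ comparisons. Others are easy, such as the number of contraction levels in PANDORA, which can be found in linear time. The height turns out to lie strictly between the two.

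Our contributions are the following.

- We compute the height exactly in $O(n\log\log h)$ work, without knowing $h$ in advance (Theorems 1 and 3). To our knowledge, no earlier method improves on constructing the dendrogram.
- We approximate it to relative error $\varepsilon$ in $O(n\log\log\min\{h,1/\varepsilon\})$ work (same theorems).
- We prove matching lower bounds for every height bound from $2\log_2(n+1)$ to $n$ and every sufficiently small $\varepsilon$ (Theorem 2). For the exact problem, neither randomization nor arithmetic on the weights helps.
- We obtain these work bounds with $O(\log^2 n\log\log n)$ depth (Section 5).

The analysis also settles the cost of PANDORA's central step, the assignment of edges to chains. That step takes $O(n\log n)$ work in [1]. Its true complexity is $\Theta(n\log\log h)$.

## 2 Background

### 2.1 Dendrogram

Let $T=(V,E)$ be a weighted tree with $n\ge1$ edges and $N=n+1$ vertices, given by adjacency lists. The weights are unsorted, and our algorithms only compare them. Ties are broken by edge index, and $e<f$ means that $e$ is lighter than $f$.

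The dendrogram has the vertices of $T$ as leaves and the edges as internal nodes. Its root is the heaviest edge, and its two subtrees are the dendrograms of the components left by deleting that edge. The leaves below a node form its *cluster*, which is connected in $T$. The definition gives the following rule.

> **Ancestor rule.** An edge $e$ is an ancestor of a vertex $v$ if and only if $v$ is joined to an endpoint of $e$ by a possibly empty path of edges lighter than $e$.

The *depth* of a vertex is the number of edges that are its ancestors. The *height* $h=h(T)$ is the largest depth, so $\lceil\log N\rceil\le h\le n$. Logarithms are to base two, and inside asymptotic bounds $\log\log x$ means $\log\log(x+4)$.

### 2.2 Dendrogram construction algorithms

**Construction with global ordering.** Once the edges are sorted, linear time suffices [3]. Wang et al. [4] and PANDORA [1] give parallel algorithms with $O(n\log n)$ work.

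**Adaptive construction.** Raichel and Seshadhri [5] avoid the global sort for contour trees by sorting only along paths of the output. Dhulipala et al. [2] construct dendrograms in $O(n\log h)$ work and $O(\log^2n\log^2h)$ depth. Berendsohn [6] achieves the optimal worst-case time for each fixed tree, which is $\Theta(n\log n)$ whenever the tree has $\Omega(n)$ leaves. These bounds are tight for construction, so a faster height algorithm must leave part of the dendrogram undetermined.

### 2.3 Related techniques

Our contraction and chain membership test are those of PANDORA. We reprove their properties in terms of Horton–Strahler orders [7], which is the form we need. The contraction hierarchy is also King's Borůvka tree [8].

Chain assignment is a search for a nearest larger ancestor in that hierarchy. Upirvitskiy and Levin [9] prove a lower bound for such ancestor searches by counting their possible outputs. Output counting cannot give our bounds, since the height takes at most $n$ values.

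We also use doubling search [10], linear-time selection [11], the critical vertices of Gazit, Miller and Teng [12], spanning forests relative to markers [13], and geometric grouping as in biased quantile summaries [14].

## 3 PLUMB: measuring the height using tree contraction

PLUMB contracts the tree, distributes the edges among unsorted chains, and evaluates these chains from the bottom up.

> **Algorithm 1.** Height($T$)
>
> 1. Contract $T$ recursively, recording the lightest outgoing edge $\tau(y)$ of every supervertex $y$.
> 2. For each edge $e$, find the lowest supervertex $y$ that contains $e$ and has $e<\tau(y)$. Add $e$ to the set $C(y)$.
> 3. Set $H(y)=0$ at level 0, and compute $H(y)$ at higher levels by equation (1).
> 4. Return $H$ of the final supervertex.

### 3.1 Terminology and notation

**Order.** Every leaf of the dendrogram has order $s=0$. If the children of an edge $e$ have orders $i$ and $j$, then $s(e)=\max\{i,j\}$ when $i\ne j$, and $s(e)=i+1$ when $i=j$. We put $\rho(e)=\min\{i,j\}$, so $\rho(e)<s(e)$. Let $S$ be the order of the root.

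**Streams.** The nodes of order $k$ form disjoint vertical paths, called *streams*. For $k\ge1$ these are the multilevel leaf chains of [1]. The top node of a stream of order $k$ is a *$k$-head*.

Orders never decrease towards the root, so distinct $k$-heads have disjoint clusters. A node of order at least $k$ has a node of order exactly $k$ in its subtree.

### 3.2 Recursive tree contraction

Let $T_0=T$. The vertices of $T_k$ are the *supervertices of level $k$*, which we regard as subtrees of $T$. For each such $y$, let $\tau(y)$ be its lightest incident edge in $T_k$. Contracting all these edges gives $T_{k+1}$. We stop at a single supervertex and give it $\tau=+\infty$. Each round at least halves the number of supervertices.

**Searching the levels.** Let $y_k\subset y_{k+1}\subset\cdots$ be the supervertices containing a given $y_k$ of level $k\ge1$. We store at $y_k$ a *window*, consisting of $y_k,\dots,y_{2k-1}$ and the prefix maxima of their $\tau$-values. We also store a pointer to $y_{2k}$. Windows are cut off at the last level.

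The search for an edge $e$ starts at the first supervertex containing $e$. It follows the pointers until the maximum of a window exceeds $e$, and then performs binary search on that window's prefix maxima. A search ending at level $k$ costs $O(\log(k+1))$.

### 3.3 Evaluating unsorted streams

Call $x$ a *tributary* of $y$ if $\tau(x)\in C(y)$. Let $r(x)$ be the number of edges of $C(y)$ lighter than $\tau(x)$. We define

$$H(y)=|C(y)|+\max_{x\text{ tributary of }y}\bigl(H(x)-r(x)\bigr).\tag{1}$$

Computing every $r(x)$ would sort $C(y)$. However, a tributary at the lightest edge has $r(x)=0$, so the maximum is nonnegative. Tributaries with $H(x)<r(x)$ can therefore be ignored.

By repeated selection, we split $C(y)$ into unsorted blocks holding the ranks
$$\{0\},\ [1,2),\ [2,4),\ [4,8),\ \dots$$
Working from the last block to the first, this takes $O(|C(y)|)$ time. Now suppose $\tau(x)$ lies in the block $[2^j,2^{j+1})$.

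- If $H(x)<2^j$, we discard $x$.
- Otherwise, we compute $r(x)$ by scanning that block, which has at most $\min\{H(x),|C(y)|\}$ edges.

**Example.** Take a path $a,b,c,d$ with weights $1,5,2$. Attach pendant edges of weights $3,4,7$ at $a$, and one of weight $6$ at $d$. The first round leaves only edge 5. Its two endpoints receive the sets $\{1,3,4\}$ and $\{2\}$, with $H=3$ and $H=1$. The final supervertex receives $\{5,6,7\}$, and (1) gives $h=3+3=6$.

### 3.4 Approximation using landmarks

For an approximation, we measure only the depths of a few vertices, chosen without looking at the weights.

**Landmarks.** Fix an integer $1\le m\le N$. Root $T$ arbitrarily and let $\sigma(v)$ be the size of the subtree at $v$. The set of *landmarks* is

$$U=\Bigl\{v:\ \lfloor\sigma(v)/m\rfloor>\sum_{v'\text{ child of }v}\lfloor\sigma(v')/m\rfloor\Bigr\}.$$

The differences between the two sides are nonnegative integers with sum $\lfloor N/m\rfloor$. Hence $1\le|U|\le N/m$. For $v\notin U$,
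$$\sigma(v)\bmod m=1+\sum_{v'}\bigl(\sigma(v')\bmod m\bigr).$$
By induction, a component of $T-U$ with top vertex $v$ has at most $\sigma(v)\bmod m<m$ vertices.

**Reduction.** Let $b(v)$ be the minimum, over $u\in U$, of the heaviest edge on the path from $v$ to $u$. On $U$ we put $b=-\infty$. An endpoint $v$ of an edge $e$ is *anchored* if $b(v)<e$. Equivalently, the child cluster of $e$ containing $v$ meets $U$.

Deleting the edges with two anchored endpoints splits $T$ into *cells*. Lemma 1 shows that each cell contains exactly one landmark. We form the tree $T^*=\mathrm{Reduce}(T,m)$ on $U$ and some new leaves, keeping the edge order:

- An edge with two anchored endpoints joins the landmarks of its two cells.
- An edge with one anchored endpoint becomes a *pendant* edge, joining the landmark of its cell to a new leaf.
- Every other edge is dropped.

**Rounding.** We would like $m\approx\varepsilon h$, which requires a rough estimate of $h$ first. At each landmark, use repeated selection to split the pendant edges into groups of sizes $1,2,4,\dots$, from heaviest to lightest. The last group may be incomplete. Move each group in the edge order to the position of its lightest member, ordering its members by index. Call the result $\mathrm{Round}(T^*)$.

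> **Algorithm 2.** ApproximateHeight($T,\varepsilon$), for $0<\varepsilon<1$
>
> 1. Set $m_0=\lceil\log N\rceil$ and $T^\circ=\mathrm{Round}(\mathrm{Reduce}(T,m_0))$.
> 2. Set $\hat h=\max\{m_0,\mathrm{Height}(T^\circ)\}$, performing only one search per group.
> 3. Return $\mathrm{Height}(\mathrm{Reduce}(T,\lceil\varepsilon\hat h\rceil))$.

### 3.5 Correctness of the PLUMB algorithm

We first prove a lemma about arbitrary landmark sets. We then apply it to the contraction and to the reduction.

**Definition.** Given a nonempty $U\subseteq V$, a dendrogram node is *marked* if its cluster meets $U$. An edge is *branching* if both its children are marked. The *cells* are the components of $T$ after the branching edges are deleted. This agrees with Section 3.4.

**Lemma 1.** *Each cell contains exactly one landmark. Write $\pi(v)$ for the landmark in the cell of $v$. If the cluster of a marked node contains $v$, then it contains $\pi(v)$.*

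*Proof.* We show by induction that deleting the branching edges from a marked cluster leaves components with one landmark each. This is clear for a leaf.

If an edge $e$ has two marked children, then $e$ is deleted and the induction hypothesis applies to both. Otherwise, its unmarked child contains no landmark and no branching edge. In that case $e$ attaches the whole unmarked cluster to a single component of the marked child.

Taking the root gives the first assertion. For the second, the component of $v$ within the marked cluster contains a landmark and lies in the cell of $v$. ∎

**Lemma 2.** *The contraction ends at level $S$. For $0\le k\le S$:*

1. *The edges of $T_k$ are those with $\rho(e)\ge k$.*
2. *There is a bijection $y\mapsto a(y)$ from level-$k$ supervertices to $k$-heads such that $y$ contains the cluster of $a(y)$.*
3. *If $k<S$, then $\tau(y)$ is the parent of $a(y)$. Moreover, every edge $f$ of order greater than $k$ with an endpoint in $y$ satisfies $f\ge\tau(y)$.*

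*Proof.* Part 1 holds for $k=0$. Assume it for $k$, and let $U$ contain one vertex from the cluster of each $k$-head.

We claim that the branching edges are those with $\rho(e)\ge k$. If $\rho(e)\ge k$, then each child subtree contains a node of order $k$. It also contains the head of that node's stream, because $s(e)>k$. Thus $e$ is branching. Conversely, a branching edge has a landmark below each child. A $k$-head has only one landmark below it, so the edge is a proper ancestor of both corresponding heads. Hence $\rho(e)\ge k$.

The level-$k$ supervertices are therefore the cells. The cluster of a $k$-head contains no branching edge, so it lies in the cell of its landmark. Lemma 1 now gives part 2.

Let $k<S$, and let $e$ be the parent of $a(y)$. Since $s(e)>k$, the other child of $e$ has order at least $k$. Thus $\rho(e)=k$, and $e$ is an edge of $T_k$ at $y$.

Let $f$ have order greater than $k$ and an endpoint in $y$. There is a $k$-head below $f$, so $f$ is marked. By Lemma 1, it is an ancestor of the landmark of $y$. Its order makes it a proper ancestor of $a(y)$, and so $f\ge e$. All edges of $T_k$ have order greater than $k$, which proves $\tau(y)=e$ and part 3.

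The edges contracted next are thus the parents of $k$-heads. These are exactly the edges with $\rho=k$, giving part 1 for $k+1$. Finally, an edge with $\rho\ge k$ exists precisely when $k<S$. ∎

**Lemma 3.** *For $y$ of positive level, $C(y)$ is the stream of $a(y)$. For every $y$, $H(y)$ is the height of the subtree at $a(y)$.*

*Proof.* An edge $e$ lies inside a level-$k$ supervertex $y_k$ exactly when $k>\rho(e)$. For $\rho(e)<k<s(e)$, Lemma 2(3) gives $e>\tau(y_k)$. For $k=s(e)$, the edge lies inside the cluster of its stream's head. That head must be $a(y_k)$, so $e<\tau(y_k)$. Step 2 therefore assigns $e$ to its own stream.

Consider the children of edges of $C(y)$ that do not belong to $C(y)$. Each has smaller order than its parent, so each is a head. By Lemma 2(3), they are exactly the nodes $a(x)$ for tributaries $x$ of $y$. Edges increase upwards along the stream, so $a(x)$ lies at distance $|C(y)|-r(x)$ below $a(y)$. Induction on the level shows that (1) is the height. ∎

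**Lemma 4.** *Every landmark has the same depth in the dendrograms of $T$ and $T^*=\mathrm{Reduce}(T,m)$. Moreover, $h-m+1\le h(T^*)\le h$.*

*Proof.* Lemma 1, applied to a child of $e$, gives:

(†) If $v$ is an anchored endpoint of $e$, then $v$ and $\pi(v)$ are joined in $T$ by edges lighter than $e$.

Two landmarks are joined by edges lighter than $e$ in $T$ if and only if they are so joined in $T^*$. In one direction, the branching edges of their path in $T$ form their path in $T^*$. In the other, (†) expands each branching edge $f$ into a walk between its two landmarks that uses no edge heavier than $f$.

By the ancestor rule, $e$ is an ancestor of $u\in U$ exactly when lighter edges join $u$ to an endpoint of $e$. Such an endpoint is anchored. By (†), this is equivalent to lighter edges joining $u$ to $\pi(v)$ for some anchored endpoint $v$. By the preceding paragraph, that is the ancestor rule for $u$ in $T^*$. Landmark depths are therefore preserved.

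Every ancestor of a new leaf is also an ancestor of the adjacent landmark. Hence $h(T^*)$ is the largest landmark depth, which is at most $h$.

For the lower bound, let $v$ be a deepest vertex for $T$. We may assume $v\notin U$. Let $a$ be the highest unmarked node on the path from $v$ to the root. Its cluster is connected and avoids $U$, so it has fewer than $m$ vertices. Thus $a$ has depth at least $h-m+2$. Its sibling is marked and contains a landmark at least that deep. ∎

**Lemma 5.** $\tfrac12h(T^*)\le h(\mathrm{Round}(T^*))\le h(T^*)$.

*Proof.* Both heights are attained at landmarks. The non-pendant ancestors of a landmark $u$ do not depend on the pendant edges. Its pendant ancestors at a landmark $u'$ are those heavier than $t$, the heaviest edge between $u$ and $u'$. Here $t=-\infty$ if $u=u'$.

Rounding keeps exactly the groups lying wholly above $t$. Suppose there are $j$ of these and they are not all the groups. They contain $2^j-1$ edges. Only the next group can lose edges, and at most $2^j-1$ of its edges were above $t$. At least half of the pendant ancestors at each $u'$ therefore remain, and none are added. ∎

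**Theorem 1.** *Algorithm 1 returns $h$. In Algorithm 2 we have $h/3\le\hat h\le h$, and the result lies in $[(1-\varepsilon)h,\,h]$.*

*Proof.* The first assertion is Lemma 3 at the root.

All pendant edges of $T^\circ$ are contracted in the first round, so none is $\tau(y)$ at a positive level. The members of a group lie in the same supervertices and compare identically with every non-pendant edge. One search per group is therefore enough.

Since $m_0\le h$, Lemmas 4 and 5 give $\hat h\le h\le2h(T^\circ)+m_0\le3\hat h$. By Lemma 4, the final error is at most $\lceil\varepsilon\hat h\rceil-1<\varepsilon h$. ∎

## 4 Asymptotic work analysis

We first prove the lower bounds and then show that PLUMB attains them. The value $\varepsilon=0$ denotes the exact problem, with $1/\varepsilon=\infty$.

### 4.1 Asymptotic lower bounds for measuring skewness

**Theorem 2.** *Let $N$ be a power of two, let $2\log N\le g\le N$, and let $R=\min\{g,1/\varepsilon\}$ exceed a sufficiently large absolute constant. There is a tree with $N$ vertices and maximum degree three on which the following hold, even under the promise $h\le g$.*

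1. *A deterministic comparison algorithm returning a value in $[(1-\varepsilon)h,h]$ makes $\Omega(n\log\log R)$ comparisons on some input.*
2. *A randomized comparison algorithm returning $h$ with probability at least $2/3$ makes $\Omega(n\log\log g)$ expected comparisons on some input.*
3. *An algebraic computation tree returning $h$ has depth $\Omega(n\log\log g)$.*

*Proof.* We construct many inputs of equal height in which raising any one of half the edges increases the height. For parts 2 and 3, take $\varepsilon=0$.

**Parameters.** Write $N=2M$ and $M=2^p$. Put $q=\lfloor\log g\rfloor-2$, so $q<p$. Let $L$ be the largest power of two not exceeding $\min\{q/2,\ \log(1/\varepsilon)-3\}$, and put $c=q-L$. Then
$$L=\Theta(\log R),\qquad L\mid2^c,\qquad\varepsilon g<2^c.$$

**The comb.** Take a path $v_0,\dots,v_{M-1}$, called the *spine*. Give $v_{i-1}v_i$ the weight $1+\nu(i)$, where $2^{\nu(i)}$ is the largest power of two dividing $i$. The spine edges of weight at most $j$ connect exactly the aligned blocks of $2^j$ consecutive vertices.

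Attach to each $v_i$ a pendant edge, or *tooth*, of weight $x_i+\frac12$, where $x\in\{c,\dots,q\}^M$. Index the teeth before the spine edges.

By the ancestor rule, a spine vertex $v$ has $p$ spine ancestors, one of each weight. Its depth is

$$p+\#\{i:\ v\text{ and }v_i\text{ lie in the same aligned block of size }2^{x_i}\}.\tag{2}$$

The tip of a tooth is no deeper than its spine vertex. Hence the height $h(x)$ is the maximum of (2), and $h(x)\le p+2^q\le g$. Averaging (2) over the spine gives

$$h(x)\ge p+\frac1M\sum_i2^{x_i}.\tag{3}$$

Call $x$ *balanced* if each aligned block of $L$ positions holds a permutation of $c,\dots,q-1$. There are $(L!)^{M/L}\ge(L/3)^M$ balanced vectors. For each of them, all spine vertices have the same depth
$$h_0=p+\sum_{j=c}^{q-1}2^j/L,$$
so (3) is an equality. Consequently, if $x$ is balanced and $z\in\{c,\dots,q\}^M$ satisfies $z\ge x$ coordinatewise, then

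$$h(z)\ge h_0+\frac{2^c}{M}\,\|z-x\|_1.\tag{4}$$

**Deterministic algorithms.** Let $X$ be the nonempty set of balanced vectors producing a given sequence of comparison outcomes. Let $z$ be their coordinatewise maximum.

Tie-breaking amounts to a fixed small perturbation of the weights. If $e$ is lighter than $f$ in every member of a finite family of weightings, the same holds for their maximum. Thus $z$ produces the same outcomes and the same answer as the members of $X$.

It follows that $(1-\varepsilon)h(z)\le h_0$, and so $h(z)-h_0\le\varepsilon g<2^c$. By (4), every $x\in X$ has $\|z-x\|_1<M$. There are at most $\binom{2M}{M}\le4^M$ such nonnegative integer vectors $z-x$. The algorithm therefore has at least $(L/12)^M$ outcome sequences, and it makes at least $M\log(L/12)$ comparisons on some input.

**Randomized algorithms.** Choose a uniformly random balanced $x$, and let $Q$ be the expected number of comparisons. Call a comparison *close* if the two weights differ by at most 1. Let $J$ be the number of teeth taking part in close comparisons.

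Obtain $x'$ by increasing a uniformly random coordinate $x_i$ by one, and run the algorithm on both inputs with the same coins. By (4), $h(x')>h_0$. The two answers therefore differ with probability at least $1/3$. When they do, the first comparison with different outcomes involves tooth $i$ and is close in $x$. Hence $\mathbb E J\ge M/3$.

For fixed coins, we encode $x$ as follows. For each comparison, four bits record its outcome, whether it is close, and if so its difference in $\{0,\pm\frac12,\pm1\}$. A decoder can then replay the algorithm.

The close comparisons form a graph on the edges of the comb, and the recorded differences determine all weights in a component from any one of them. Spine weights are known. For each component without a spine edge, we append one value $x_i$ using $\log L$ bits. There are at most $(M-J)+J/2$ such components.

This code is prefix-free, so its expected length is at least the entropy of $x$. Averaging over the coins gives
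$$M\log(L/3)\le4Q+\tfrac56M\log L.$$
Thus $Q=\Omega(M\log L)$.

**Algebraic computation trees.** Allow real tooth weights $t\in(c,q]^M$. A tooth precedes a spine edge of equal weight, so (2) holds with $x_i=\lceil t_i\rceil-1$. All balanced vectors $x$ have the same value $A=\sum_i(x_i+1)$. Let $W$ be the set of $t\in(c,q]^M$ with height $h_0$ and $\sum_it_i=A$.

For balanced $x$, the point $t^*=x+\mathbf1$ is isolated in $W$. Indeed, let $t\in W$ satisfy $\|t-t^*\|_\infty<1$. Then $\lceil t\rceil-\mathbf1\ge x$, and (4) forces equality. Hence $t\le t^*$, and the condition on the sum gives $t=t^*$.

So $W$ has at least $(L/3)^M$ connected components. By Ben-Or's theorem [15], an algebraic computation tree deciding membership in a subset of $\mathbb R^M$ with $B$ components has depth $\Omega(\log B)-O(M)$. A height algorithm decides membership in $W$ with $O(M)$ further operations. ∎

**Geometric inputs.** These combs are Euclidean MSTs. Map the weights into $[1,1.1]$ by an increasing affine function. Draw the spine on a line and the teeth perpendicular to it, on alternating sides. All nonadjacent points are then at distance at least $\sqrt2>1.1$.

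In contrast to the largest depth, the average depth is as hard as sorting.

**Proposition 1.** *Computing the sum of the vertex depths deterministically requires $\Omega(n\log n)$ comparisons.*

*Proof.* Take a star with $2k$ heavy edges, and extend $k$ of its arms by one light edge each. Up to an additive constant, the sum of depths equals the sum of the ranks of the extended arms, counted from the heaviest.

Consider the $(k!)^2$ orders in which extended and plain arms alternate, starting with an extended arm. Swapping two consecutive arms changes the answer, so the algorithm must compare them directly. Its outcomes therefore determine the order, and distinguishing these orders takes $2\log k!$ comparisons. ∎

### 4.2 Asymptotic work complexity of PLUMB

**Theorem 3.** *Algorithm 1 takes $O(n\log\log h)$ work. Algorithm 2 takes $O(n\log\log\min\{h,1/\varepsilon\})$ work.*

*Proof.* We bound each stage in turn.

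**Cost of contraction.** There are at most $N/2^k$ supervertices at level $k$. The contractions and the windows together cost $O\bigl(\sum_k(k+1)N/2^k\bigr)=O(n)$.

**Cost of stream evaluation.** Splitting streams into blocks and inspecting each tributary once cost $O(n)$ in total. For the scans, we use the charging argument familiar from long-path decompositions.

Let $x^*(y)$ attain the maximum in (1), so that $H(y)\le|C(y)|+H(x^*(y))$. Every supervertex except the last is a tributary of exactly one $y$, and $H$ vanishes at level 0. With $y$ ranging over positive levels and $x$ over the tributaries of $y$, we get
$$\sum_y\sum_xH(x)\le\sum_yH(y)\le n+\sum_yH(x^*(y)).$$
Hence
$$\sum_y\sum_{x\ne x^*(y)}H(x)\le n.$$
We charge the scan for $x^*(y)$ to $|C(y)|$, and every other scan to $H(x)$. All scans together read at most $2n$ edges.

**Cost of the searches.** Let $\ell$ be the number of level-1 supervertices. There are at most $\ell\,2^{1-k}$ streams of order $k\ge1$, and each has at most $h$ edges. An edge of order $k$ costs $O(\log(k+1))$. For every integer $K\ge2$, Algorithm 1 therefore takes

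$$O\Bigl(n\log K+h\ell\sum_{k>K}2^{-k}\log(k+1)\Bigr)=O\bigl((n+h\ell\,2^{-K})\log K\bigr)\tag{5}$$

work. Taking $K=\lceil\log(h+4)\rceil$ proves the first assertion.

**Cost of reduction.** Two passes over the rooted tree compute $b$. Start with $b=-\infty$ on $U$ and $b=+\infty$ elsewhere. For adjacent $v,v'$, apply the update
$$b(v)\leftarrow\min\bigl\{b(v),\max\{vv',b(v')\}\bigr\},$$
first from children to parents in postorder and then from parents to children in preorder. The rest of Reduce takes linear time. So does Round, because its selections act on sets of geometrically decreasing size.

**Cost of the rough estimate.** There are at most $N/\log N$ landmarks. A landmark with $d$ pendant edges has $\lceil\log(d+1)\rceil\le2\sqrt d$ groups. By the Cauchy–Schwarz inequality, there are $O(n/\sqrt{\log N})$ groups in total. There are also $|U|-1$ non-pendant edges. Each search costs $O(\log\log n)$, so all searches cost $O(n)$. The other stages of Algorithm 1 were shown above to be linear.

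**Total cost.** Put $R=\min\{h,1/\varepsilon\}$. The tree in step 3 of Algorithm 2 has at most $n$ edges and height at most $h$. Each of its edges has a landmark as an endpoint, so each level-1 supervertex contains a landmark. Theorem 1 then gives
$$\ell\le|U|\le\min\{N,\ 3N/(\varepsilon h)\}.$$
Thus $h\ell\le3NR$, and (5) with $K=\lceil\log(R+4)\rceil$ proves the second assertion. ∎

Given the sets $C(y)$, the height takes only $O(n)$ further comparisons. Theorem 2 therefore applies to chain assignment as well, and step 2 of Algorithm 1 is optimal.

## 5 Parallel implementation

Both algorithms run on a CREW PRAM with the work of Theorem 3 and $O(\log^2n\log\log n)$ depth. We use the following deterministic primitives, each with linear work [16]:

- Prefix sums, list ranking, Euler tours, tree expression evaluation, and stable sorting of integers in a range of size $O(\log n)$ take $O(\log n)$ depth.
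- Selection takes $O(\log n\log\log n)$ depth.

**Contraction.** In each round, segmented minima find the edges $\tau(y)$. Euler tours arrange the vertices component by component, and prefix sums produce the new adjacency lists. There are $O(\log n)$ rounds.

**Streams.** Every window and every search is handled by one processor in $O(\log n)$ time. To gather the streams, list the edges $\tau(x)$ in preorder of the contraction hierarchy, keeping one copy of each. The edges inside any supervertex are then contiguous. A stable sort by stream order makes each $C(y)$ contiguous.

**Evaluation.** All streams are split into blocks simultaneously, using $O(\log n)$ successive selections. This step dominates the depth. Equation (1) is then evaluated one level at a time, with the scans and maxima performed as parallel reductions.

**Approximation.** Subtree sizes and cells come from Euler tours. The two passes for $b$ are tree expression evaluations, since the maps $t\mapsto\min\{\alpha,\max\{\beta,t\}\}$ are closed under composition. Rounding uses $O(\log n)$ successive selections.

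## 6 Conclusion

The height of a single-linkage dendrogram costs $\Theta(n\log\log h)$ to compute, against $\Theta(n\log h)$ for the dendrogram itself. Any fixed relative accuracy takes linear work. Of PANDORA's two expensive tasks, assigning edges to chains and ordering them, the height is exactly as hard as the first.

These results concern unsorted real weights, since construction is already linear once the order is known [3]. We have not implemented PLUMB and make no claim about its speed on GPUs. Our lower bound for approximation covers only deterministic algorithms, and we leave open whether randomization can remove the dependence on $\varepsilon$ when $1/\varepsilon$ is much smaller than $\log n$.
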